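# Minimum Cost Flow Below $\sqrt n$ Rounds in the Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an exact minimum cost maximum flow can be computed in $O(n^{\sqrt2-1+\varepsilon}\log^2M)$ rounds of the Broadcast Congested Clique, for every constant $\varepsilon>0$. Here $n$ is the number of vertices, $M$ bounds the costs and capacities, and $\sqrt2-1<0.415$. The previous bound, due to Forster and de Vos, was $\tilde O(\sqrt n\log^3M)$. Our main tool is a recursive solver for convex programs over vertex potentials.

## 1 Introduction

In the *Broadcast Congested Clique* (BCC) [DKO14], every vertex of the input graph is a processor that initially knows its incident edges. In each round, every processor announces $O(\log n)$ bits to all others. The goal is to use few rounds.

Forster and de Vos [FV22] developed spectral sparsifiers and Laplacian solvers for this model. With them, they implemented the interior point method of Lee and Sidford [LS14] and solved minimum cost flow in $\tilde O(\sqrt n\log^3M)$ rounds. This matches Nanongkai's bound for shortest paths [Nan14]. To our knowledge, it has not been improved since, even for maximum flow or bipartite matching.

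The factor $\sqrt n$ is the iteration count of the interior point method. It also appears in later flow algorithms for the CONGEST model [Vos23], parallel computation [BGJV25], two-party communication [GJ25], and streaming [BSW26]. The almost-linear time sequential algorithm [CKL+22] uses far more iterations.

For reachability and shortest paths with nonnegative lengths, Hoppenworth, Li, Mahabadi, and Tarnawski [HLMT26] recently obtained $n^{1/3+o(1)}$ semi-streaming passes using hopsets. For bipartite matching, their approach needs $n^{2/3+o(1)}$ passes.

**Our contributions.** We give a polynomial improvement for the general flow problem, with a smaller dependence on $M$ as well.

**Theorem 1.1.** *For every constant $\varepsilon>0$ there is a BCC algorithm with the following guarantee. Given a directed graph with integral costs and positive integral capacities of absolute value at most $M\ge2$, it computes an exact minimum cost maximum $s$-$t$ flow with high probability in $O(n^{\sqrt2-1+\varepsilon}\log^2M)$ rounds.*

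The theorem follows from a solver for a generalization of the dual problem. Write $z_+=\max\{z,0\}$.

**Theorem 1.2.** *Let $U\le n^{O(1)}$. Suppose all processors know a nonempty compact convex set $\mathcal X\subseteq[-U,U]^V$ and a continuous convex function $h\colon\mathcal X\to[-U,U]$. Let $(V,E)$ be a directed graph with $O(1)$ edges per vertex pair, where the endpoints of each edge $e$ know integers $u_e\in[0,U]$ and $o_e\in[-U,U]$. For every constant $\varepsilon>0$, the function*
$$h(y)+\sum_{e=(a,b)\in E}u_e\,(y_a-y_b-o_e)_+$$
*can be minimized over $\mathcal X$ up to additive error $1/U$, with high probability, in $O(n^{\sqrt2-1+\varepsilon})$ rounds.*

Both algorithms use the free internal computation of the model, and the hidden constants depend on $\varepsilon$.

**Overview.** The proof has four parts.

$$\boxed{\begin{matrix}\text{Smooth edges}\\ \text{Section 3}\end{matrix}}\to\boxed{\begin{matrix}\text{Preparing edges}\\ \text{Section 4.2}\end{matrix}}\rightleftarrows\boxed{\begin{matrix}\text{Prepared tasks}\\ \text{Section 4.3}\end{matrix}}\to\boxed{\begin{matrix}\text{Min cost flow}\\ \text{Section 5}\end{matrix}}$$

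Suppose the kink of each edge term may be smoothed at scale $1$, and no potential needs to move by more than $r$. Then $\tilde O(r)$ Newton steps suffice. A primal-dual loop with polylogarithmically many steps finds scales at which the *average* potential moves very little. The loop fails on a small fraction of the edges, and we apply it to those again. The remaining obstacle is an unknown set of roughly $n/r$ vertices that move farther than $r$.

We confine copies of the potentials to a box of radius roughly $r$. The flow that certifies optimality then violates conservation by about $n/r$ in total, in units where a violation of $1$ per vertex is harmless. Vertices of degree below $2r$ can broadcast all their edges. Every other vertex spreads its violation over at least $r$ neighbors, which leaves about $n/r^2$ per vertex.

We therefore average $n/r^2$ flows whose violations lie on different vertices. Once a vertex has received its share, we protect it by treating certain edges near it exactly. These edges form a recursive instance on $O(n/r)$ vertices. Informally,
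$$T(n)\approx r+\frac n{r^2}\,T\!\left(\frac nr\right).$$
Starting from the trivial exponent $1$, this gives $\frac12,\frac37,\frac5{12},\dots\to\sqrt2-1$.

Several ingredients are borrowed.

- Section 3 is the box-constrained Newton method [CMTV17, ALOW17]. Here and in Section 4.3 we use contracted domains, as in [DN20].
- The invariants of Section 4.2 come from wide-neighborhood interior point methods [KMY89]. Expander decompositions [KVV04] were combined with interior point methods in [BLN+20]. Recursing on fewer edges resembles recursive preconditioning [ST14].
- Our averaging rule is a threshold form of multiplicative weights [AHK12]. The observation that a vertex with many unseen edges affects many other vertices also underlies the skeleton lemma of [HLMT26].
- Section 5 uses classical scaling [EK72, Röc80], in the same role as in [CKL+22], and a cost perturbation in the spirit of [DS08].

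## 2 Preliminaries

We fix our conventions for the model, derive an expander decomposition from spectral sparsifiers, and recall flow duality.

### 2.1 Model

As in [FV22], internal computation is unlimited. An object is *public* if it is determined by the common input and the messages sent so far. Public objects, such as real vectors or convex sets, are never transmitted, since all processors derive them by the same rule.

Every quantity attached to an edge will be determined by its input data and by public objects. Hence both endpoints know it. To *publish* an edge is to broadcast it with its data.

We assume that $n$ is sufficiently large. The notation $\tilde O$ hides powers of $\log n$ whose exponents may depend on fixed constants.

### 2.2 Spectral Sparsification and Expanders

Write $L_G$ for the Laplacian of a graph $G$.

**Theorem 2.1** ([FV22, Theorem 1.2 and Section 3.3]). *Given an undirected graph $G$ with positive integer weights at most $U$, one can compute in $O(\log^5n\log(nU))$ BCC rounds a public weighted graph $H$ such that, with high probability, $\frac12L_H\preccurlyeq L_G\preccurlyeq\frac32L_H$.*

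We apply this to graphs with two vertices per processor, which costs a constant factor. It is the only source of randomness in Sections 3 and 4. There are polynomially many calls, and the analysis assumes that all of them succeed.

**Lemma 2.2.** *Let $G$ be an unweighted graph with public vertex weights $w_v\ge m/n$ of sum at most $4m$, and let $B\ge1$. In $\tilde O(1)$ rounds one can compute a public vertex partition with at most $m/B$ edges between different parts, such that every vector $z$ satisfies*
$$\sum_vw_v|z_v-\bar z_v|\le O(B\log n)\sum_{ab\in E(G)}|z_a-z_b|.$$
*Here $\bar z_v$ is the $w$-weighted mean of $z$ on the part containing $v$.*

*Proof.* Compute $H$ by Theorem 2.1 and put $\phi=1/(6B\log_2(4n))$. Start with a single part. While some part has a bipartition $C_1,C_2$ crossed by $H$-weight less than $\phi\min\{w(C_1),w(C_2)\}$, split it.

A vertex lies on the lighter side at most $\log_2(4n)$ times. So the $H$-weight between parts is at most $2m/(3B)$. Comparing the cut around each part in $G$ and in $H$ gives the first claim.

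In a final part, integrate the expansion inequality over the level sets of $z$. This bounds the weighted deviation from a weighted median by $\phi^{-1}\sum H_{ab}|z_a-z_b|$, summed over the edges inside the part. Replacing the median by the mean costs a factor $2$. Replacing $H$ by $G$, again through level sets, costs another factor $2$. ∎

### 2.3 Flow Problems

A *circulation problem* has integral bounds $l_e\le0\le c_e$ and integral costs $q_e$. It asks for a circulation $f$ with $l\le f\le c$ that minimizes $q^Tf$. For potentials $y\in\mathbb R^V$ and $e=(a,b)$, put $g_e(y)=y_a-y_b-q_e$. The dual problem is to minimize
$$\sum_e\big(l_e\,g_e(y)+(c_e-l_e)(g_e(y))_+\big).\tag{1}$$

We use the following standard facts [AMO93]. Both problems have integral optimal solutions, and some integral optimal potential lies in $[0,n\|q\|_\infty]^V$. A feasible $f$ is optimal exactly when its residual graph has no negative cycle. A feasible $f$ and a potential $y$ are both optimal exactly when
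$$g_e(y)>0\Rightarrow f_e=c_e\qquad\text{and}\qquad g_e(y)<0\Rightarrow f_e=l_e.\tag{2}$$

## 3 Layered Programs and Smooth Edges

This section defines a class of programs that is closed under our reductions, and solves the base case.

### 3.1 Layered Programs

**Definition 3.1.** Let $\mathcal X$ be a public nonempty compact convex set of any finite dimension. A *layer* is a simple bipartite graph whose vertices are a left and a right copy of each processor in some public set. Each vertex $v$ has a public affine function $\pi_v\colon\mathcal X\to\mathbb R$. Each edge $e=ab$, with $a$ on the left, has a capacity $u_e\ge0$ and an offset $o_e$. We put $g_e=\pi_a-\pi_b-o_e$.

- In a *hinge layer*, the term of $e$ is $u_e(g_e)_+$.
- In a *smooth layer*, the term of $e$ is $u_e\operatorname{sp}_\lambda(g_e)$. Here $\operatorname{sp}_\lambda(z)=\lambda\ln(1+\exp(z/\lambda))$, and the *width* $\lambda$ of the layer is a public power of two.

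A *program* consists of $\mathcal X$, some layers, a public continuous convex function $h$, and an accuracy $\delta$ that is a public power of two. Its objective $F$ is the sum of $h$ and all edge terms. We write $F^*=\min_{\mathcal X}F$ and $\operatorname{ex}(y)=F(y)-F^*$. To *solve* the program is to compute a public $y\in\mathcal X$ with $\operatorname{ex}(y)\le\delta$.

We measure a program by three parameters.

- It has *support* $k$ if all hinge layers use one common set of $k$ processors.
- It has *range* $R\ge1$ if, in every smooth layer, each $\pi_v$ varies by at most $R\lambda$ on $\mathcal X$.
- It has *size* $\Lambda\ge\log n$ if it has at most $\Lambda$ layers and its numbers are bounded as follows. All capacities, offsets, widths, and $\delta$ are multiples of $2^{-\Lambda}$. Their absolute values, as well as $|h|$ and all $|\pi_v|$ on $\mathcal X$, are at most $2^\Lambda$.

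All sizes will be polylogarithmic in $n$. So in $\tilde O(1)$ rounds every vertex can broadcast a sum over its edges to precision $2^{-O(\Lambda)}$.

Two operations on hinge edges preserve $F$. First, the term of a published edge can be moved into $h$. Second, an edge can be *reversed* using $u_e(g_e)_+=u_e(-g_e)_++u_eg_e$. It then belongs to a copy of its layer with the sides exchanged. The affine terms $u_eg_e$ move into $h$ once every vertex has broadcast its sums of $u_e$ and $u_eo_e$ over the reversed edges.

### 3.2 Programs Without Hinge Layers

**Lemma 3.2.** *A program of range $R$ without hinge edges can be solved in $\tilde O(R)$ rounds.*

*Proof.* We may assume $R\le2^{O(\Lambda)}$. Let $y^\circ$ be the current point. Put $\theta=1/(2R)$ and $\mathcal X'=y^\circ+\theta(\mathcal X-y^\circ)$. Write $F=h+T+D$, where $T$ is the tangent at $y^\circ$ to the sum of the edge terms. Define
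$$Q(y)=\sum_eu_e\operatorname{sp}_\lambda''(g_e(y^\circ))\,\big(g_e(y)-g_e(y^\circ)\big)^2.$$
On $\mathcal X'$ we have $|g_e(y)-g_e(y^\circ)|\le\lambda$. Since $|\operatorname{sp}_\lambda'''|\le\operatorname{sp}_\lambda''/\lambda$, it follows that $Q/6\le D\le3Q/2$ on $\mathcal X'$.

In each layer, $Q$ is a Laplacian form in the values $\pi_v(y)-\pi_v(y^\circ)$. Theorem 2.1 thus gives a public quadratic form $\tilde Q$ in $y-y^\circ$ with $D\le3\tilde Q\le36D$ on $\mathcal X'$. The function $T$ becomes public through sums at the vertices. We round these sums and the Laplacian weights to $O(\Lambda)$ bits. This causes additive errors of at most $\zeta$, for any desired $\zeta=2^{-O(\Lambda)}$.

The next point $y^+$ minimizes $h+T+3\tilde Q$ over $\mathcal X'$. Let $y^*$ minimize $F$, and put $z=y^\circ+\theta(y^*-y^\circ)$ and $z'=y^\circ+(z-y^\circ)/36$. Then
$$F(y^+)\le(h+T)(z')+\frac{3\tilde Q(z)}{36^2}+O(\zeta)\le\frac{35}{36}F(y^\circ)+\frac1{36}F(z)+O(\zeta).$$
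Hence $\operatorname{ex}(y^+)\le(1-\theta/36)\operatorname{ex}(y^\circ)+O(\zeta)$. Initially $\operatorname{ex}\le2^{O(\Lambda)}$, so $O(R\Lambda)$ steps suffice. ∎

## 4 A Solver for Layered Programs

Call $\gamma\in(0,1]$ *admissible* if the following holds for every constant $\varepsilon>0$: programs of polylogarithmic size, support $k$, and range $R$ can be solved in $O(n^\varepsilon(k^\gamma+R))$ rounds. The additive dependence on $R$ is what allows us to recurse.

The exponent $1$ is admissible: publish all hinge edges in $\tilde O(k)$ rounds and apply Lemma 3.2. This section proves the following step.

**Theorem 4.1.** *If $\gamma$ is admissible, then so is $(1+\gamma)/(3+\gamma)$.*

Throughout, fix the support $k$, an integer $1\le r\le k$, and a parameter $\beta$ that is a small positive constant power of $n$.

### 4.1 Prepared Layers

For a hinge edge $e$, a flow value $x\in[0,u_e]$, and a margin $\sigma\ge0$, define
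$$\operatorname{gap}_e(y,x)=u_e(g_e(y))_+-x\,g_e(y)=(u_e-x)(g_e(y))_++x(-g_e(y))_+,$$
$$\operatorname{mar}_e(y,\sigma)=u_e(g_e(y)+\sigma)_+-u_e(g_e(y))_+.$$

The gap measures the violation of complementary slackness. It is nonnegative and affine in $x$. It does not change if we reverse $e$ and replace $x$ by $u_e-x$. The second quantity is the price of shifting the kink by $\sigma$, and it lies in $[0,u_e\sigma]$. For sums over any set of hinge edges:

- **(C1)** $\operatorname{ex}(y)-\sum_e\operatorname{gap}_e(y,x_e)$ is convex in $y$.
- **(C2)** $\operatorname{ex}(y)+\sum_e\operatorname{mar}_e(y,\sigma_e)$ is jointly convex in $y$ and the margins, and nondecreasing in the margins.

**Definition 4.2.** A *task* is a program of size $\Lambda$ in which every hinge layer is labelled *raw* or *prepared*. Each prepared layer has its own public powers of two $m,u,\sigma\in[2^{-\Lambda},2^\Lambda]$. With $w_v=\deg(v)+m/k$, it satisfies the following for all $y\in\mathcal X$.

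- **(P1)** Every edge has $u_e\le u$ and $|o_e|\le\beta\Lambda\sigma$. If $u_e>0$, both endpoints have degree at least $\max\{2r,m/(\beta\Lambda k)\}$.
- **(P2)** $\sum_vw_v|\pi_v(y)|\le\beta\Lambda m\sigma$.
- **(P3)** $u\sum_e(g_e(y))_+\le\Lambda(\operatorname{ex}(y)+\delta)$.

Edges of capacity zero count towards the degrees and in (P3). If there is a prepared layer, we also require a public point $\hat y\in\mathcal X$ with

- **(P4)** $\operatorname{ex}(\hat y)+\sum_e\operatorname{mar}_e(\hat y,\sigma)\le\Lambda\delta$, where the sum is over all prepared edges, each with the $\sigma$ of its layer.

A *solution* of the task consists of a public $\bar y\in\mathcal X$ and flows $x_e\in[0,u_e]$ on some prepared edges, which we call *served*. It must satisfy:

- **(S1)** $\operatorname{ex}(\bar y)\le\delta$.
- **(S2)** $\sum_{e\text{ served}}\operatorname{gap}_e(y,x_e)\le\operatorname{ex}(y)+\delta$ for all $y\in\mathcal X$ with $\operatorname{ex}(y)\le\Lambda\delta$.
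- **(S3)** Each prepared layer has at most $m/(\beta\Lambda)$ unserved edges.

### 4.2 Preparing Raw Edges

**Lemma 4.3.** *A task of size $\Lambda$ with $m_0\ge1$ raw edges can be solved using $\tilde O(r)$ rounds and the solutions of $\tilde O(1)$ subtasks. Each subtask has size $\Lambda'=\Lambda^{10}$, the same support and range, and at most $m_0/\beta$ raw edges.*

*Proof.* Delete raw edges of capacity zero. Let $m$ be the power of two in $[m_0,2m_0)$, and let $\ell\ge1$ be the least power of two exceeding $\log_2m$. Put
$$\kappa=8\ell,\qquad K=2^{11}\ell^2,\qquad B=\beta\Lambda^5.$$

**Invariants.** All raw edges start out *live*, and some are later *retired* permanently. We run phases with a parameter $\mu$, which starts at a power of two $2^{O(\Lambda)}$ and is halved until $\mu=\delta$. We keep a public point $y^\circ$. Each live edge has a flow $x_e$ and a margin $\sigma_e$ that is a power of two. With sums over live edges, each phase starts with:

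- **(I1)** $x_e\le u_e/2$ and $x_e\sigma_e\ge\mu/(Km)$.
- **(I2)** $\operatorname{ex}(y^\circ)+\sum_e\operatorname{mar}_e(y^\circ,\sigma_e)\le\mu$.
- **(I3)** $\sum_e\operatorname{gap}_e(y,x_e)\le2\operatorname{ex}(y)+\mu$ for all $y\in\mathcal X$.

For large enough initial $\mu$, these hold with any $y^\circ$, with $x_e=u_e/2$, and with $u_e\sigma_e\in[2\mu/(Km),4\mu/(Km))$.

By (I1), the gap of $e$ is at least $u_e(g_e)_+/2$ and at least $x_e|g_e|$. So (I1) and (I3) give
$$\sum_eu_e(g_e(y))_+\le4\operatorname{ex}(y)+2\mu,\qquad\sum_e\frac{|g_e(y)|}{\sigma_e}\le Km\Big(1+\frac{2\operatorname{ex}(y)}\mu\Big).\tag{3}$$

**Forming groups.** Group the live edges by their layer, their orientation, their margin $\sigma$, and the power of two $u$ with $u/2<u_e\le u$. The updates below keep margins between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$, so there are $O(\Lambda^3)$ groups. Process each group as follows.

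1. Retire and remove the edges with $|g_e(y^\circ)|>3KB\sigma$. By (3), there are at most $m/B$.
2. Apply Lemma 2.2 with weights $\deg(v)+m/k$. Retire and remove the at most $m/B$ edges between parts.
3. Retire the edges that now have an endpoint of degree below $\max\{2r,m/(Bk)\}$, but keep them in the group as *helpers*. Publish those with an endpoint of degree below $2r$. This takes $\tilde O(r)$ rounds and leaves at most $2m/B$ helpers unpublished.

Let $\pi_v^\circ$ be a multiple of $\sigma$ nearest to $\pi_v(y^\circ)$, and put $z_v=\pi_v-\pi_v^\circ$. With the means from Step 2, define
$$\pi'_v=z_v-\bar z_v,\qquad o'_e=o_e-\pi_a^\circ+\pi_b^\circ.$$
Each remaining edge lies inside a part, so $g_e=\pi'_a-\pi'_b-o'_e$. Moreover, every edge has $z_a-z_b=g_e+o'_e$ and $|o'_e|\le|g_e(y^\circ)|+\sigma$. If $\operatorname{ex}(y)\le\Lambda\mu$, then Lemma 2.2 and (3) give
$$\sum_v\Big(\deg(v)+\frac mk\Big)|\pi'_v(y)|\le O(BK\Lambda\log n)\,m\sigma\le\beta\Lambda'm\sigma/2.\tag{4}$$
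Let $\mathcal X'$ be the set of $y\in\mathcal X$ at which the left side of (4) is at most $\beta\Lambda'm\sigma/2$ for every group. This set is public, compact, and convex, and it contains $\{\operatorname{ex}\le\Lambda\mu\}$.

**The subtasks.** A phase has iterations $i=1,\dots,\ell$. Iteration $i$ has a set $U_i$ of at most $m/2^{i-1}$ undecided edges, and $U_1$ contains all edges that are still live. Put $A_i=2^i\mu/(64m)$, so that $A_i|U_i|\le\mu/32$. Let
$$\alpha_e=\min\{u_e,\;A_i/(\kappa\sigma_e)\}\quad\text{for }e\in U_i,\qquad\alpha_e=0\quad\text{otherwise}.$$

Each group yields two prepared layers on its edge set. Both use the functions $\pi'_v$, the parameter $m$, and the margin $\sigma/2$.

- The first has capacity bound $u$. The copy $e'$ of $e$ has $g_{e'}=g_e$. Its capacity is $u_e-\alpha_e$, or $0$ if $e$ is a helper.
- The second has capacity bound $\min\{u,A_i/(\kappa\sigma)\}$. The copy $e''$ has capacity $\alpha_e$. We set $g_{e''}=g_e+\kappa\sigma$ if $e\in U_i$, and $g_{e''}=g_e$ otherwise.

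In the subtask, these layers replace the live edges. Its raw edges are the unpublished retired edges. All other terms are kept, and the margins of the old prepared layers are halved. The domain is $\mathcal X'$ and the accuracy is $\delta'=\mu/512$. Its objective $F'$ satisfies
$$F\le F'\le F+\mu/32,\qquad\text{hence}\qquad|\operatorname{ex}'-\operatorname{ex}|\le\mu/32\quad\text{on }\mathcal X'.\tag{5}$$

We check that this is a task of size $\Lambda'$. Old prepared layers retain (P1)–(P3), by (5) and $\delta\le\mu$. For new layers, Steps 1 and 3 give (P1), and the definition of $\mathcal X'$ gives (P2). By (3), the left side of (P3) is at most $8\operatorname{ex}(y)+4\mu+A_i|U_i|$, which suffices by (5).

For (P4), take $(\hat y+y^\circ)/2$, with $\hat y=y^\circ$ if there was no prepared layer. This point lies in $\mathcal X'$. By (C2), its excess plus the price of the halved margins, on old prepared edges and on live edges, is at most $\Lambda\mu$. Passing to $\operatorname{ex}'$ adds at most $\mu/32$, and so do the margins of the copies $e''$.

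**Deciding edges.** Solve the subtask, and let $y^i$ be the returned point. An edge with an unserved copy leaves the undecided set and is retired at the end of the phase. For the other live edges, put $x_e^i=x_{e'}+x_{e''}\in[0,u_e]$. Such an edge of $U_i$ is

- *open* if $\operatorname{mar}_e(y^i,\kappa\sigma_e/2)\le A_i$, and
- *heavy* if it is not open and $x_{e''}\ge A_i/(2\kappa\sigma_e)$.

Those that are neither form $U_{i+1}$.

If $e\in U_{i+1}$, then $e$ is not open, so $\alpha_e=A_i/(\kappa\sigma_e)$ and $g_{e''}(y^i)>\kappa\sigma_e/2$. It is not heavy either, so $e''$ has gap at least $A_i/4$ at $y^i$. By (S1) and (S2), the gaps at $y^i$ sum to at most $2\delta'$. Therefore $|U_{i+1}|\le8\delta'/A_i=m/2^i$. After $\ell$ iterations, every surviving edge is open or heavy.

From now on, sums are over surviving edges. Put $P_i(y)=\sum_e\operatorname{gap}_e(y,x_e^i)$. The gap of $e$ exceeds the sum of the gaps of $e'$ and $e''$ by at most $\alpha_e\kappa\sigma_e$. So (S2) and (5) give $\operatorname{ex}-P_i\ge-\mu/8$ on $\{\operatorname{ex}\le\mu\}$.

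To extend this bound, let $\operatorname{ex}(y)>\mu$ and $t=\mu/\operatorname{ex}(y)$, and let $y^*$ minimize $F$. The function $\operatorname{ex}-P_i$ is at most $0$ at $y^*$ and at least $-\mu/8$ at $y^*+t(y-y^*)$. By (C1), it is at least $-\operatorname{ex}(y)/8$ at $y$. In both cases,
$$P_i(y)\le2\operatorname{ex}(y)+\mu/8\qquad\text{for all }y\in\mathcal X.\tag{6}$$

**The next phase.** Replace $y^\circ$ and $x$ by
$$\frac14y^\circ+\frac3{4\ell}\sum_iy^i\qquad\text{and}\qquad\frac14x+\frac3{4\ell}\sum_ix^i.$$
Double the margins of open edges, and divide those of heavy edges by $4$. Finally, reverse every edge whose new flow exceeds $u_e/2$. Replace its flow by $u_e-x_e$, and reset its margin so that $u_e\sigma_e\in[4\mu/(Km),8\mu/(Km))$. We verify the invariants for $\mu/2$.

For (I1), an open edge keeps a quarter of its flow and doubles its margin. A heavy edge now has
$$x_e\sigma_e\ge\frac3{4\ell}\cdot\frac{A_1}{2\kappa}\cdot\frac14=\frac{3\mu}{2^{13}\ell^2m}\ge\frac\mu{2Km}.$$
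A reversed edge has flow at least $u_e/8$, because its old flow was at most $u_e/2$. So it satisfies (I1) too.

For (I2), pair $y^i$ with the margin $\kappa\sigma_e/2$ on edges found open in iteration $i$, and with margin $0$ elsewhere. There the function in (C2) is at most $\delta'+\mu/32+A_i|U_i|\le\mu/8$. Combine these pairs with the old pair, using the weights above. The combined margin is at least $3\sigma_e$ on open edges and $\sigma_e/4$ on heavy edges. Reversals add at most $8\mu/K$. The total is at most $\mu/4+3\mu/32+8\mu/K\le\mu/2$.

For (I3), average the old invariant and (6) with the same weights.

**Output.** In the phase with $\mu=\delta$, return $y^1$ and the flows that the first subtask found on the old prepared layers. Since $\mathcal X'\supseteq\{\operatorname{ex}\le\Lambda\delta\}$, conditions (S1)–(S3) follow from those of the subtask and (5).

There are $O(\Lambda)$ phases with $\ell$ subtasks each. Per phase and group, at most $4m/B+2\ell m/(\beta\Lambda')$ edges are retired without being published. The total is $O(m/(\beta\Lambda))\le m_0/\beta$. ∎

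### 4.3 Solving a Prepared Task

**Lemma 4.4.** *Let $\gamma$ be admissible and $N=\lceil k/r^2\rceil$. A task of range $R$ without raw edges can be solved in $\tilde O\big(\beta^{19}(N(k/r)^\gamma+r+R)\big)$ rounds.*

We describe the algorithm, establish three lemmas about it, and then prove Lemma 4.4. By Lemma 3.2, we may assume that there is a prepared layer. In this subsection, vertices and edges are those of the prepared layers, and vertices of different layers are distinct.

Rescale the objective so that $\delta=1$. In each prepared layer, divide $\pi_v$ and $o_e$ by $\sigma$, and multiply $u_e$ and $u$ by $\sigma$. Then all margins equal $1$. Let $W$ be the power of two in $[\beta\Lambda,2\beta\Lambda)$, and put
$$\eta=W^{-4},\qquad\tau=\eta/3,\qquad\rho=W^{11}r,\qquad\Delta=1/(NW).$$

Choose a width $\lambda=\Theta(\eta/\Lambda)$ such that $\operatorname{sp}=\operatorname{sp}_\lambda$ satisfies $3\operatorname{sp}(-\tau)\sum_eu_e\le1/W$. This is possible because $\operatorname{sp}(-\tau)\le\lambda\exp(-\tau/\lambda)$. Since $\operatorname{sp}$ is convex with slopes in $[0,1]$, any tangent $T$ to it, of slope $q$, satisfies
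$$z_+\le\operatorname{sp}(z)\le(z+\tau)_++\operatorname{sp}(-\tau),\qquad T(z)\le q\,(z+\tau)+\operatorname{sp}(-\tau).\tag{7}$$

**Soft and stiff edges.** The algorithm maintains a growing public set of *broken* vertices. In each layer, let $d=\max\{2r,m/(Wk)\}$. A vertex $v$ is

- *exposed* if $\deg(v)\ge d$ and more than $\eta\deg(v)/2$ of its neighbors are broken;
- *depleted* if it is exposed and has fewer than $r$ unbroken neighbors;
- *marked* if it is broken or exposed.

An edge of positive capacity is *stiff* if both endpoints are marked or one endpoint is depleted. Otherwise it is *soft*. A stiff edge never becomes soft again.

**The lifted objective.** Introduce a variable $p_v\in[-\rho,\rho]$ for each vertex, and let $\mathcal Y$ be the product of $\mathcal X$ with this box. The algorithm runs in epochs. The objective $F_j(y,p)$ of epoch $j$ is obtained from $F(y)$ by replacing the term of each currently soft edge $e=ab$ with
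$$u_e\big(\operatorname{sp}(\pi_a(y)-p_a)+\operatorname{sp}(p_a-p_b-o_e)+\operatorname{sp}(p_b-\pi_b(y))\big).\tag{8}$$
The three arguments sum to $g_e(y)$. Hence $F_1\ge F_2\ge\dots\ge F$ pointwise.

Define $\hat p$ by clipping to $[-\rho/2,\rho/2]$ the values $\pi_a(\hat y)+\tau$ on the left and $\pi_b(\hat y)-\tau$ on the right. The accuracy $\zeta=2^{-O(\Lambda)}\le\Delta$ is chosen in the proof of Lemma 4.5.

> **Algorithm 1: SolvePrepared**
>
> 1. Break every vertex with $|\pi_v(\hat y)|>\rho/4$. Put $z^0=(\hat y,\hat p)$ and $\Phi_0=F_1(z^0)$.
> 2. For $j=1,2,\dots$, until $N$ epochs have been quiet:
>    - Compute $z^j$ minimizing $F_j$ over $\mathcal Y_j=z^{j-1}+(\mathcal Y-z^{j-1})/N$ up to error $\zeta$. Write $\Phi_j=F_j(z^j)$.
>    - Estimate $\Phi_{j-1}-\Phi_j$ within $\Delta/2$. The epoch is *quiet* if the estimate is at most $3\Delta/2$.
>    - If it is quiet, compute the surpluses of Lemma 4.6. Break every vertex $v$ whose surpluses so far sum to at least $Nw_v/(W^3m)$.
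> 3. Let $\bar y$ be the $\mathcal X$-component of the last point.

Let $L_j$ be $F_j$ with all terms (8) replaced by their tangents at $z^j$. Then $L_j$ is convex and $L_j\le F_j$. We name the slopes at $z^j$ as follows.

- For a soft edge, $x_e\in[0,u_e]$ is $u_e$ times the slope of the middle term in (8). For all other edges, $x_e=0$.
- For a vertex, $Y_v$ is the total capacity of its soft edges times the slope of the term that links $\pi_v$ and $p_v$.

For a vector on the edges, $x(v)$ denotes its sum over the edges at $v$.

**Lemma 4.5.** *There are $O(W^2N)$ epochs. In a quiet epoch, $L_j\ge\Phi_{j-1}-3/W$ on all of $\mathcal Y$, and $\sum_v|x(v)-Y_v|\le3W/\rho$.*

*Proof.* Consider an initially soft edge at $z^0$, and add $\tau$ to each argument in (8). An outer argument is then zero unless its endpoint was clipped. A clipped endpoint is broken, so the other endpoint has $|\pi_v(\hat y)|\le\rho/4$. Since $|o_e|\le W$, the middle argument then has the same sign as the nonzero outer one.

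The three positive parts therefore sum to $(g_e(\hat y)+\eta)_+$. By (7) and (P4),
$$\Phi_0\le F^*+W+1/W.$$
A quiet epoch raises $\Phi$ by at most $\zeta$, and any other epoch lowers it by at least $\Delta$. As $\Phi_j\ge F^*$, the bound on the number of epochs follows.

Let $z\in\mathcal Y_j$ and $t\in(0,1]$. Since $\operatorname{sp}''\le1/\lambda$, there is a $C=2^{O(\Lambda)}$, $C\ge1$, with
$$\Phi_j-\zeta\le F_j\big(z^j+t(z-z^j)\big)\le(1-t)\Phi_j+tL_j(z)+Ct^2.$$
Take $t=\Delta/(2C)$ and $\zeta\le t\Delta/2$. Then $L_j\ge\Phi_j-\Delta$ on $\mathcal Y_j$.

In a quiet epoch, $\Phi_j\ge\Phi_{j-1}-2\Delta$. Also $L_j(z^{j-1})\le\Phi_{j-1}$. For any $z\in\mathcal Y$, convexity now gives
$$(1-1/N)\Phi_{j-1}+L_j(z)/N\ge\Phi_{j-1}-3\Delta,$$
which is the second claim.

Finally, $L_j$ is affine in $p_v$ with coefficient $\pm(x(v)-Y_v)$. Starting from $z^0$, move each $p_v$ by $\rho/2$ in the decreasing direction. This stays in $\mathcal Y$, so
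$$\frac\rho2\sum_v|x(v)-Y_v|\le\Phi_0-F^*+\frac3W\le\frac{3W}2.\qquad∎$$

The next lemma spreads this discrepancy thinly and keeps it away from the broken vertices.

**Lemma 4.6.** *In a quiet epoch, one can compute in $\tilde O(1)$ rounds values $x''_e\ge0$ and surpluses $\operatorname{sur}_v\ge0$ such that:*

1. *$Y_v\le x''(v)\le Y_v+\operatorname{sur}_v$ and $\|x''-x\|_1\le15W/\rho$;*
2. *$x''_e\le u_e+\eta u$ on soft edges, and $x''_e\le\eta u$ on all other edges;*
3. *$\sum_v\operatorname{sur}_v\le11W/\rho$, each $\operatorname{sur}_v\le Nw_v/(W^3m)$, and broken vertices have surplus zero.*

*Proof.* First trim $x$. Multiply each $x_e$ by the smaller of the factors $\min\{1,Y_v/x(v)\}$ at its endpoints, taking the factor $1$ if $x(v)=0$. Before and after this step, round down to $O(\Lambda)$ bits, so that the sums at the vertices can be broadcast exactly.

By Lemma 4.5, the result $x'$ has $x'(v)\le Y_v$ and $\|x-x'\|_1\le4W/\rho$. The deficits $D_v=Y_v-x'(v)$ are public and sum to at most $11W/\rho$.

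Define the *room* of a soft edge as $u_e-x'_e+\eta u$, and that of any other edge as $\eta u$. Let $D_v>0$. We claim that $v$ has at least $r$ unbroken neighbors, and that its edges to them have total room at least $D_v$.

The vertex $v$ has a soft edge. So $\deg(v)\ge d$ by (P1), and $v$ is not depleted. If $v$ is exposed, it therefore has at least $r$ unbroken neighbors. If not, it has at least $\deg(v)/2\ge r$.

Next, $D_v$ is at most the sum of $u_e-x'_e$ over the soft edges at $v$. If $v$ is marked, none of these leads to a broken vertex. If $v$ is unmarked, those that do contribute at most $\eta u\deg(v)/2$. This is covered by the extra room $\eta u$ on the edges to unbroken neighbors. The claim follows.

Each vertex now divides its deficit among its edges to unbroken neighbors, in proportion to their room. A share never exceeds the room of its edge. Since rooms lie in $[\eta u,2u]$, a share of $v$ is also at most $2D_v/(\eta r)$.

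Let $x''_e$ be $x'_e$ plus the larger of the two shares placed on $e$. Let $\operatorname{sur}_v$ be the sum of the shares that the neighbors of $v$ placed on their edges to $v$. This gives Items 1 and 2, the bound on the total surplus, and zero surplus at broken vertices. Since layers are simple graphs,
$$\operatorname{sur}_v\le\frac2{\eta r}\cdot\frac{11W}\rho=\frac{22}{W^6r^2}\le\frac N{W^3k}\le\frac{Nw_v}{W^3m}.\qquad∎$$

**Lemma 4.7.** *At most $k/r$ vertices are ever marked, and each layer has at most $m/W$ stiff edges.*

*Proof.* Let $Z$ be the broken set of one layer. By (P2), the initially broken vertices have weight at most $4Wm/\rho$. All surpluses together amount to at most $11WN/\rho$. So the vertices broken later have weight at most $11W^4m/\rho$, and $w(Z)\le12W^4m/\rho$.

The exposed vertices have total degree at most $2w(Z)/\eta\le24W^8m/\rho$. Every stiff edge has a marked endpoint, so there are at most $25W^8m/\rho\le m/W$ stiff edges.

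A broken vertex has weight at least $m/k$, and an exposed vertex has degree at least $m/(Wk)$. The layer thus has at most $25W^9k/\rho\le k/(Wr)$ marked vertices. There are at most $W$ layers. ∎

*Proof of Lemma 4.4.* We first show correctness. For a quiet epoch $j$, put $x_e^j=\min\{x''_e,u_e\}$ on soft edges and $x_e^j=0$ elsewhere. We serve the edges of capacity zero and the edges that are soft in the last epoch. Their flows are the averages of $x_e^j$ over the $N$ quiet epochs. Lemma 4.7 gives (S3).

Fix $y\in\mathcal X$ with $\operatorname{ex}(y)\le\Lambda$, and a quiet epoch $j$. Below, $g_e$ and $\pi_v$ are evaluated at $y$. We have $F(\bar y)\le\Phi_{j-1}+N\zeta\le\Phi_{j-1}+1/W$. Apply Lemma 4.5 at $(y,0)$ and bound the tangents by (7). This gives
$$F(\bar y)\le F(y)-\sum_{e\text{ soft}}u_e(g_e)_++\sum_aY_a(\pi_a+\tau)+\sum_bY_b(\tau-\pi_b)+\sum_ex_e(\tau-o_e)+\frac5W,$$
where $a$ ranges over left vertices and $b$ over right vertices. By Item 1 of Lemma 4.6 and $|o_e|\le W$, the last three sums are together at most
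$$\sum_ex''_e(g_e+\eta)+\sum_v\operatorname{sur}_v|\pi_v|+\frac1W.$$

Now replace $x''$ by $x^j$. We have $0\le x''_e-x_e^j\le\eta u$ and $\|x''-x^j\|_1\le\|x''-x\|_1$. By (P3), each of the at most $W$ layers has $\eta u\sum_e(g_e)_+\le2/W^2$. So the replacement costs $O(1/W)$, and
$$\sum_{e\text{ soft}}\operatorname{gap}_e(y,x_e^j)\le F(y)-F(\bar y)+\eta\|x^j\|_1+\sum_v\operatorname{sur}_v|\pi_v|+O(1/W).$$

By the breaking rule and Item 3 of Lemma 4.6, the average surplus of $v$ is at most $2w_v/(W^3m)$. By (P2), the surplus term then averages to at most $2/W$. Let $S$ be the average of $\|x^j\|_1$. We obtain
$$\frac1N\sum_{j\text{ quiet}}\ \sum_{e\text{ soft in }j}\operatorname{gap}_e(y,x_e^j)\le F(y)-F(\bar y)+\eta S+O(1/W).\tag{9}$$

To bound $S$, note that $u_e(g_e+1)_+\ge x_e^j(g_e+1)$. Hence $x_e^j\le\operatorname{gap}_e(\hat y,x_e^j)+\operatorname{mar}_e(\hat y,1)$. Now (9) at $\hat y$ and (P4) give $S\le W+\eta S+O(1/W)$, so $S\le2W$.

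The right side of (9) is therefore at most $F(y)-F(\bar y)+1$. All gaps are nonnegative, and served edges of positive capacity were soft in every epoch. This proves (S2). Taking $y$ to be a minimizer proves (S1).

It remains to implement the epochs. Consider the stiff edges with an unmarked endpoint. Each joins a depleted vertex to one of its fewer than $r$ unbroken neighbors. By Lemma 4.7, at most $k$ such edges appear during the whole run.

Before each epoch, repeat the following step while more than $k/r$ processors have an unpublished edge of this kind: each of them publishes one. A step publishes more than $k/(2r)$ distinct edges. So there are at most $2r$ steps in total. Afterwards, the unpublished stiff edges touch at most $2k/r$ processors.

The outer terms in (8) become public once each vertex has broadcast its total soft capacity. The middle terms form smooth layers. Minimizing $F_j$ over $\mathcal Y_j$ is therefore a program of polylogarithmic size and support at most $2k/r$. Because the domain is contracted by a factor $N$, its range is at most
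$$1+\frac{R+2\rho/\lambda}N=O\Big(1+\frac{R+W^{16}r}N\Big).$$
Solve it using the admissibility of $\gamma$, with $n^\varepsilon=\beta$. Summing over the $O(W^2N)$ epochs gives the claimed bound. ∎

### 4.4 Main Algorithm

*Proof of Theorem 4.1.* Fix $\varepsilon\in(0,1)$. Put $\gamma'=(1+\gamma)/(3+\gamma)\le1/2$, $r=\lceil k^{\gamma'}\rceil$, and $\beta=n^{\varepsilon/20}$.

Regard the program as a task in which all hinge layers are raw. It has fewer than $n^3$ raw edges. After $\lceil60/\varepsilon\rceil$ nested applications of Lemma 4.3, none remain. The depth is constant, so there are $\tilde O(1)$ subtasks, all of polylogarithmic size.

Solve the innermost subtasks by Lemma 4.4. We have $N\le2k^{1-2\gamma'}$, and so
$$N(k/r)^\gamma\le2k^{1-2\gamma'+\gamma(1-\gamma')}=2k^{\gamma'}.$$
The total number of rounds is $\tilde O(\beta^{19}(k^{\gamma'}+R))=O(n^\varepsilon(k^{\gamma'}+R))$. ∎

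*Proof of Theorem 1.2.* The map $\gamma\mapsto(1+\gamma)/(3+\gamma)$ is a contraction of $[0,1]$ with fixed point $\sqrt2-1$. Starting from $1$, constantly many applications of Theorem 4.1 give an admissible $\gamma\le\sqrt2-1+\varepsilon/2$.

The given problem is a program of size $O(\log n)$ and support $n$. It has $O(1)$ hinge layers with $\pi_v(y)=y_v$, and no smooth layers. Apply admissibility with $\varepsilon/2$. ∎

## 5 Minimum Cost Maximum Flow

Theorem 1.2 provides approximate potentials. We first turn them into exact potentials and flows, and then remove the polynomial bound on the input numbers.

**Lemma 5.1.** *Consider a circulation problem with $O(1)$ edges per vertex pair and data bounded by $n^{O(1)}$. With high probability, one can compute in $O(n^{\sqrt2-1+\varepsilon})$ rounds*

1. *a public minimizer of (1) among the integer points of $[0,D]^V$, for any public integer $D\le n^{O(1)}$;*
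2. *an optimal integral circulation.*

*Proof.* Let $C$ be a large constant.

For Item 1, make the affine part of (1) public and apply Theorem 1.2 to the box. Round the result to multiples of $1/P$, for a sufficiently large integer $P\le n^{O(1)}$. This gives a point $y$ of the box with error at most $n^{-C}$.

One processor broadcasts a uniformly random $\vartheta\in\{0,1/P,\dots,1-1/P\}$. Put $y'_v=\lfloor y_v+\vartheta\rfloor$. Then $y'$ lies in the box. Each difference $y'_a-y'_b$ is the floor or the ceiling of $y_a-y_b$, and has expectation $y_a-y_b$.

Each term of (1) is affine between consecutive integers, so this rounding preserves the objective in expectation. The objective is integral at integer points. By Markov's inequality, $y'$ is a minimizer with probability at least $1-n^{-C}$.

For Item 2, take a prime $P\in[n^C,2n^C]$. Label the edges by distinct elements of $\mathbb F_P$ derived from their endpoints. One processor broadcasts a random polynomial of degree at most $5$ over $\mathbb F_P$. Its values $\xi_e\in\{0,\dots,P-1\}$ at the labels are uniform and $6$-wise independent.

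Put $\tilde q_e=nPq_e+\xi_e$. A simple residual cycle that is negative for $q$ is negative for $\tilde q$. So it suffices to solve the problem for $\tilde q$. Compute optimal potentials $y$ for $\tilde q$ by Item 1.

Call an edge *tight* if $g_e(y)=0$. Ignoring directions, a cycle of tight edges has signed $\tilde q$-cost zero. There are $O(n^6)$ cycles of length at most $6$, and each has signed cost zero with probability at most $1/P$. So with high probability the tight edges form a graph of girth at least $7$.

A graph of girth at least $7$ and minimum degree $d$ has at least $(d-1)^3$ vertices. Hence every subgraph of the tight graph has average degree $O(n^{1/3})$. Repeatedly let all vertices with at most twice this many unpublished tight edges publish them. Each repetition finishes half of the remaining vertices, so all tight edges are public after $O(n^{1/3}\log n)$ rounds.

Condition (2) fixes the flow on all other edges. Every vertex broadcasts its net flow on those edges. All processors then compute the same integral feasible completion on the tight edges. It exists because $y$ is optimal, and it is optimal by (2). ∎

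**Theorem 1.1** (Restated). *For every constant $\varepsilon>0$, an exact minimum cost maximum $s$-$t$ flow can be computed with high probability in $O(n^{\sqrt2-1+\varepsilon}\log^2M)$ BCC rounds.*

*Proof.* Add an edge $(t,s)$ of capacity $nM$ and cost $-nM$. Every augmenting path closes a negative cycle with this edge, so a minimum cost circulation gives the required flow. We use two nested scaling loops, each with $J=O(\log(nM))$ stages.

*Scaling the bounds.* Suppose first that the costs are polynomially bounded. Stage $i=J,\dots,0$ uses the bounds divided by $2^i$ and rounded towards zero. In stage $J$, all bounds are zero.

Let $f$ be optimal for the preceding stage. Let $f^*$ be an integral optimum of the current stage that is closest to $2f$ in the $\ell_1$-norm. Decompose $f^*-2f$ into unit cycles that agree with it in sign. By the choice of $f^*$, each has negative cost.

Since $2f$ is optimal for the doubled old bounds, each cycle pushes some edge beyond its doubled bound. Such an edge has room for only one more unit. So there are at most $|E|$ cycles, and $\|f^*-2f\|_\infty\le|E|$.

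We may therefore subtract $2f$ from the bounds, clip them to $[-|E|-1,|E|+1]$, and apply Lemma 5.1. The optimum $f^*-2f$ meets no clipped bound. By (2), clipping thus leaves the set of optimal potentials unchanged.

Consequently, $O(J)$ calls yield an optimal circulation. One more call yields an integral optimal potential in $[0,n]^V$, whenever there is one.

*Scaling the costs.* In the outer loop, stage $i$ uses the costs $q^{(i)}$ obtained by rounding $q/2^i$ towards zero. In stage $J$, all costs are zero, and we take $f=0$ and $y=0$.

Let $(f,y)$ be an integral optimal pair for stage $i+1$. Consider the problem with bounds $l-f$ and $c-f$, and with the costs $q_e^{(i)}-2y_a+2y_b$ clipped to $[-n-1,n+1]$. Let $F$ be its dual objective. Define $F^0$ in the same way with $2q^{(i+1)}$ in place of $q^{(i)}$. By (2), the zero potential minimizes $F^0$.

We claim that $F$ has an integral minimizer in $[0,n]^V$. Suppose that two consecutive values of an integral minimizer $y'$ differ by at least $2$. Let $S$ be the set of vertices above this jump. Corresponding terms of $F$ and $F^0$ are convex functions of a potential difference, and they are translates of each other by at most $1$. Comparing them on each edge that crosses $S$ gives
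$$F(y')-F(y'-\mathbf 1_S)\ge F^0(\mathbf 1_S)-F^0(0)\ge0.$$
So all such jumps can be closed. Shifting the smallest value to zero proves the claim.

The inner loop thus finds an optimal pair $(f',y')$ with $y'\in[0,n]^V$. On this box, clipping the costs changes the sign of no $g_e$. By (2), the pair $(f+f',2y+y')$ is optimal for stage $i$.

In total, there are $O(J^2)$ calls to Lemma 5.1. Each result that we use can be checked in $O(1)$ rounds through flow conservation and (2). A call that fails or exceeds its round bound is repeated. With high probability, this at most doubles the number of calls. Using $\varepsilon/2$ in Lemma 5.1 absorbs the factors of $\log n$. ∎

## 6 Conclusion

Forster and de Vos asked for lower bounds on minimum cost flow in the BCC, since these would limit the iteration counts of interior point methods. Theorem 1.1 shows that, for polynomially bounded data, no such lower bound can have an exponent above $\sqrt2-1$. In particular, this route cannot prove that $\sqrt n$ iterations are necessary.

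Our algorithm does not itself reduce the iteration count of an interior point method. It relies on learning the edges of low-degree vertices and on optimizing over public data for free. We do not know whether the exponent $\sqrt2-1$ is optimal. The recursive instances of consecutive epochs overlap heavily, yet each is solved from scratch, so sharing work between them is a natural next step.
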